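# Undecidability of Structured Static State-Feedback Design with Limited Model Information and Unmeasured Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farokhi, Langbort and Johansson showed that fully-actuated discrete-time linear systems can be controlled from local models with competitive ratio at most $1+1/\epsilon^2$, provided that each subcontroller measures every state affecting its subsystem. We ask how much of this survives without the proviso. Subsystems are scalar, each subcontroller measures at least its own state, and the only data are the plant, control and design graphs. The original ratio, whose benchmark knows the initial state, is infinite as soon as one interconnection is unmeasured, so we average the cost over initial states. We prove that finiteness of the optimal averaged ratio is undecidable, in fact $\Sigma^0_2$-complete, and that its finite values outgrow every computable function of the number of subsystems. Both results hold for acyclic plant graphs and design graphs that lack only two edges. If at most one edge is missing, the ratio is computable. Lastly, we construct a network in which every plant can be stabilized, but a stabilizing design method (an arbitrary, not necessarily measurable, map) exists if and only if the continuum hypothesis holds.

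## 1 Introduction

The controllers of a power grid or a supply chain are tuned by many parties, none of which holds a model of the whole system. Langbort and Delvenne [2] measured the resulting loss by a competitive ratio, which compares a design method with the best controller for each plant. Farokhi, Langbort and Johansson [1] described the general problem by three directed graphs. The plant graph $G_{\mathcal P}$ records which subsystems interact, the control graph $G_{\mathcal K}$ which states are measured, and the design graph $G_{\mathcal C}$ which models each designer knows. They asked for the best design method for a given triple.

All their answers assume $G_{\mathcal K}\supseteq G_{\mathcal P}$. The deadbeat method then has ratio at most $1+1/\epsilon^2$, where $\epsilon$ bounds the input gains from below, and simple graph conditions identify cases where it cannot be beaten. Later work treats disturbances [3], dynamic controllers with an $H_2$ ratio [4], and adaptive controllers [5]. Arbitrary control graphs appear in [6], which searches numerically for local optima in a finite-dimensional family of methods. To our knowledge, no general performance bound or graph criterion is known for arbitrary control graphs.

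For a single known plant, several static feedback problems are NP-hard [7, 8, 9], but they remain decidable by quantifier elimination [10]. The closest precedent for our results lies outside linear control. Distributed synthesis for temporal-logic specifications is undecidable when processes have incomparable information [11, 12]. There, the specification is part of the input and can describe a computation. In the problem of [1], the cost is fixed, the plant entries range independently over all real numbers, and the input consists of three graphs.

In this paper, we show that the graphs alone already produce undecidability. We consider scalar subsystems that measure at least their own state. Without the hypothesis $G_{\mathcal K}\supseteq G_{\mathcal P}$, the ratio of [1] is infinite even with full model information (Theorem 3.1). We therefore average the cost over initial states, which preserves the bound $1+1/\epsilon^2$ under that hypothesis. Our main results are the following.

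- No algorithm decides whether the optimal averaged ratio is finite, and no computable function of the network size bounds it when it is finite. This holds for acyclic plant graphs, with two designers each lacking one model and all other designers fully informed (Theorem 4.4).
- Two missing design edges are the minimum. With at most one, the optimal averaged ratio is computable (Theorem 4.1).
- For one explicit network, with cycles and more missing design edges, the existence of a stabilizing method is equivalent to the continuum hypothesis (Theorem 5.2). This result uses the cost of [1] without averaging and, as in [1], allows arbitrary maps as design methods.

Several ingredients come from earlier work. A design graph acts as a partially ordered quantifier in the sense of Henkin [13]. We encode arithmetic by bilinear incidences, in the tradition of von Staudt and Mnëv [14], and we mask entries of a matrix product as in [15, Lemma 2.3]. The use of a periodic function to detect integer zeros follows Richardson [16]. The form of the continuum hypothesis that we use is Sierpiński's [17], and Ben-David et al. [18] used related ideas to prove an independence result in learning theory.

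Section 2 formulates the problem. Section 3 shows how unmeasured interconnections force the designers to solve a polynomial equation. Section 4 derives the results on the ratio, Section 5 treats stabilization, and Section 6 concludes. The lemmas are proved in the appendices.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $e_i$ for a standard basis vector. An edge $j\to i$ corresponds to the matrix entry $(i,j)$. The submatrix of $F$ with rows in $\mathcal X$ and columns in $\mathcal Y$ is $F_{\mathcal{XY}}$.

A decision problem is in $\Sigma_2^0$ if it has the form "there is an integer $r$ such that, for all integers $k$, a decidable condition holds". It is $\Sigma_2^0$-complete if, in addition, every such problem reduces to it by a computable map. A $\Sigma^0_2$-complete problem is undecidable even with an oracle for the halting problem.

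## 2 Design Methods with Limited Model Information

### 2.1 Illustrative Example

Take six scalar subsystems with unit input gains. Let the plant edges be $1\to2\to3\to5\to6$, with gains $t,d,\gamma,t$, and let the only feedback be $u_4=k_{42}x_2$ and $u_5=k_{54}x_4$. From $x(0)=e_1$ we obtain
$$x_6(4)=t^2(\gamma d+k_{54}k_{42}).$$
For fixed feedback gains, the cost grows like $t^2$ if the bracket vanishes and like $t^4$ otherwise. To remain competitive as $t\to\infty$, designers 4 and 5 must solve an equation, each supplying one factor from the models it knows. Section 3 develops a matrix version of this mechanism.

### 2.2 Plant and Controller Models

Fix a rational $\epsilon>0$. A *network* $\mathcal N=(G_{\mathcal P},G_{\mathcal K},G_{\mathcal C})$ is a triple of directed graphs on $\{1,\dots,q\}$.

**Assumption 2.1.** All subsystems are scalar, and $G_{\mathcal K}$ and $G_{\mathcal C}$ contain all self-loops.

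A *plant* is a pair $(A,B)$, where $A\in\mathbb R^{q\times q}$ is supported on the edges of $G_{\mathcal P}$ and $B=\operatorname{diag}(b_1,\dots,b_q)$ with all $b_i\ge\epsilon$. The set $\mathcal K$ consists of the matrices supported on the edges of $G_{\mathcal K}$. For $K\in\mathcal K$, the closed loop is
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)=Kx(k),\qquad x(0)=x_0 .$$
Throughout, $F=A+BK$.

### 2.3 Control Design Methods

The *model* of subsystem $j$ consists of row $j$ of $A$ and the number $b_j$. Let $\mathcal S_i$ be the set of $j$ such that $j\to i$ is an edge of $G_{\mathcal C}$. A *design method* is a map $\Gamma$ from plants to $\mathcal K$ whose $i$th row depends only on the models indexed by $\mathcal S_i$. The set of design methods is $\mathcal C$.

### 2.4 Performance Metrics

The cost and competitive ratio of [1] are
$$J_{(A,B,x_0)}(K)=\sum_{k\ge1}|x(k)|^2+\sum_{k\ge0}|u(k)|^2,\qquad r(\Gamma)=\sup_{A,B,x_0}\frac{J_{(A,B,x_0)}(\Gamma(A,B))}{\inf_{K\in\mathcal K}J_{(A,B,x_0)}(K)} .$$
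We use an infimum so that no optimal gain has to be assumed. A method is *stabilizing* if its cost is finite for all $(A,B,x_0)$, that is, if $F$ is always Schur stable.

The benchmark in $r(\Gamma)$ may tune its gain to $x_0$. The standard way to remove this dependence [19] is to average over an initial state with identity covariance:
$$\bar J_{(A,B)}(K)=\sum_{j=1}^qJ_{(A,B,e_j)}(K)=\sum_{k\ge1}\|F^k\|^2+\sum_{k\ge0}\|KF^k\|^2. \tag{1}$$
This function of $K$ is lower semicontinuous and at least $\|K\|^2$, so its sublevel sets are compact. Let $\bar J^*_{(A,B)}\in[0,\infty]$ be its minimum over $\mathcal K$.

**Definition 2.2.** The *averaged competitive ratio* and its optimal value are
$$\bar r(\Gamma)=\sup_{A,B}\frac{\bar J_{(A,B)}(\Gamma(A,B))}{\bar J^*_{(A,B)}},\qquad \rho(\mathcal N)=\inf_{\Gamma\in\mathcal C}\bar r(\Gamma).$$
In all ratios, $0/0$ and $\infty/\infty$ are read as $1$.

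### 2.5 Problem Formulation

Given $\mathcal N$, we ask whether $\rho(\mathcal N)$ is finite, how large it can be, and whether a stabilizing method exists. We use three classical facts.

**(F1)** An algorithm converts any first-order formula over the ordered field $\mathbb R$, with rational coefficients, into an equivalent quantifier-free formula [20].

**(F2)** For every computably enumerable $\mathcal W\subseteq\mathbb N^2$, there is an integer polynomial $D$ with the following property. For $k\in\mathbb N$ and $\nu_1\in\mathbb Z$, we have $(k,\nu_1)\in\mathcal W$ if and only if $D(k,\nu_1,\dots,\nu_m)=0$ for some integers $\nu_2,\dots,\nu_m$ [21].

**(F3)** The set of $k$ such that the $k$th Turing machine halts on only finitely many inputs is $\Sigma_2^0$-complete [22].

## 3 Control Graph Influence on Achievable Performance

We first settle when the original ratio is finite.

**Theorem 3.1.** *If $G_{\mathcal K}\supseteq G_{\mathcal P}$, the deadbeat method $\Gamma^\Delta(A,B)=-B^{-1}A$ has both $r(\Gamma^\Delta)$ and $\bar r(\Gamma^\Delta)$ at most $1+1/\epsilon^2$. Otherwise, $r(\Gamma)=\infty$ for every $\Gamma\in\mathcal C$, even if $G_{\mathcal C}$ is complete.*

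**Proof.** By [1, Lemma 3.3], from every initial state the deadbeat gain costs at most $1+1/\epsilon^2$ times as much as the optimal unstructured gain. This bounds $r$, and summing over $x_0=e_1,\dots,e_q$ bounds $\bar r$.

Now let $j\to i$ be an edge of $G_{\mathcal P}$ that is not in $G_{\mathcal K}$, so that $j\ne i$. Take $A=e_ie_j^T$, $B=bI$ and $x_0=e_j+\theta e_i$ with $\theta\neq0$. The gain $-(b\theta)^{-1}e_ie_i^T\in\mathcal K$ gives $x(1)=0$ at cost $1/b^2$. The gain $K=\Gamma(A,B)$ does not depend on $\theta$ and gives $x_i(1)=1+bk_{ii}\theta$. Letting $\theta\to0$ shows that $r(\Gamma)\ge b^2$ for every $b\ge\epsilon$. ∎

The rest of this section builds networks whose averaged ratio is governed by a prescribed equation.

### 3.1 Polynomial equations and circuits

Let $\Phi(\alpha,\beta,\phi,w)$ be an integer polynomial, where $\alpha,\beta\in\mathbb R^m$, $\phi\in\mathbb R^n$, and $w$ is a vector of auxiliary variables.

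**Definition 3.2.** A *solution* of $\Phi$ is a map $(\alpha,\beta)\mapsto(\phi,w)$, defined on all of $\mathbb R^m\times\mathbb R^m$, along which $\Phi$ vanishes. It is *bounded* if this map is bounded. It is *separable* if $\phi_l(\alpha,\beta)=f_l(\alpha)g_l(\beta)$ for $1\le l\le n$ and some real functions $f_l,g_l$.

We first replace $\alpha$ and $\beta$ by bounded variables. For $s=(s_0,\dots,s_m)$, put $\pi(s)=(s_1,\dots,s_m)/s_0$ if $s_0\neq0$, and $\pi(s)=0$ otherwise. Introduce variables $c^\iota\in\mathbb R$ and $s^\iota\in\mathbb R^{m+1}$ for $\iota=1,2$. For an integer $\delta>\deg\Phi$, the expression
$$\Psi=\sum_{\iota=1}^2\big((c^\iota)^2+|s^\iota|^2-1\big)^2+\Big((s^1_0s^2_0)^{\delta}\,\Phi\big(\pi(s^1),\pi(s^2),\phi,w\big)\Big)^2 \tag{2}$$
is an integer polynomial.

Next, we express $\Psi=0$ through *registers* $z_0,\dots,z_N$ subject to conditions of two kinds:

- *sum conditions* $\sum_{i\in\mathcal I}z_i=1$, where $\mathcal I$ has at most four elements;
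- *product conditions* $z_k=-z_iz_j$, where $0,i,j,k$ are distinct.

The first condition is $z_0=1$. Given this, sum conditions can express $z_k=1$, $z_k=0$, $z_k=-z_i$ and $z_k=-z_i-z_j$. Give each scalar argument of $\Psi$ its own register, different from $z_0$. Evaluate $\Psi$ step by step in fresh registers, copying repeated operands by double negation, and require the result to be zero.

We call these conditions a *circuit* for $\Phi$. The assignments satisfying it correspond exactly to the zeros of $\Psi$, and each register is a polynomial in the arguments. We use the name of an argument as the index of its register.

A solution of $\Phi$ extends any two unit vectors $(c^\iota,s^\iota)$ to a zero of $\Psi$, by evaluating $(\phi,w)$ at $(\pi(s^1),\pi(s^2))$. The *size* $C\ge1$ of the solution is the supremum of the moduli of all registers obtained in this way. A bounded solution has finite size.

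### 3.2 The network of a circuit

Let $\mathcal H=\{0,\dots,N\}\cup\{\mathsf a_1,\dots,\mathsf a_n\}$. We define a set $\mathcal V$ of *rows* and a set $\mathcal Y$ of *columns*, each carrying a template for a vector in $\mathbb R^{\mathcal H}$. A coefficient in a template is either *plain*, and equal to $1$, or *free*, and written in brackets. The brackets contain the values used in Appendix A. The graphs depend only on the positions of the plain and free coefficients.

| Row | Template |
|---|---|
| master row $\mathsf z$ | $\sum_{h=0}^N[z_h]e_h$ |
| unit row $h$, for $0\le h\le N$ | $e_h$ |
| a row $\mathsf m$ for each product condition | $e_0+e_j+[z_i]e_i+[-z_i]e_k$ |
| $\mathsf b_l$, for $1\le l\le n$ | $e_0+[g_l]e_{\mathsf a_l}$ |
| reader $\mathsf r_\iota$, for $\iota=1,2$ | $[1]e_{c^\iota}$ |

Certain pairs of a row and a column are called *tested*.

| Column | Template | Tested with |
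|---|---|---|
| unit column $h$, for $0\le h\le N$ | $e_h$ | every row with a plain coefficient at $h$ |
| one for each sum condition | $\sum_{i\in\mathcal I}e_i$ | $\mathsf z$ |
| first for each product condition | $e_i+[1-z_i]e_0$ | $\mathsf z,\ \mathsf m$ |
| second for each product condition | $e_0+e_i+e_k$ | $\mathsf m$ |
| third for each product condition | $e_0+e_k+[z_i]e_j$ | $\mathsf z,\ \mathsf m$ |
| one for each $1\le l\le n$ | $e_{\phi_l}+[1-\phi_l]e_0+[f_l]e_{\mathsf a_l}$ | $\mathsf z,\ \mathsf b_l$ |
| input column $y=(\iota,l)$, for $\iota=1,2$ and $0\le l\le m$ | $e_0+e_{s^\iota_l}+[d'_y/d_y]e_{c^\iota}$ | $\mathsf z,\ \mathsf r_\iota$ |

In addition, every column with a plain coefficient at $h$ is tested with unit row $h$.

The network $\mathcal N_\Phi$ has five layers of nodes:
$$\mathcal Y^-,\qquad\mathcal Y,\qquad\mathcal M=\mathcal H\cup\{p_0,p_1,p_2\}\cup\{\hat v:v\in\mathcal V\},\qquad\mathcal V,\qquad\mathcal V^+ .$$
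Here $\mathcal Y^-$ and $\mathcal V^+$ are copies of $\mathcal Y$ and $\mathcal V$. The number of nodes is $q=O(N)$. Put $p(\mathsf r_\iota)=p_\iota$, and $p(v)=p_0$ for all other rows.

*Plant graph.* For all $y\in\mathcal Y$ and $v\in\mathcal V$, it has the following edges, labelled by the corresponding entries of $A$:
$$y^-\xrightarrow{\ \sigma_y\ }y\xrightarrow{\ d_y\ }p_0,\qquad p(v)\xrightarrow{\ \gamma_v\ }v\xrightarrow{\ \tau_v\ }v^+ .$$
Each input column $y=(\iota,l)$ also has an edge $y\to p_\iota$, with entry $d'_y$. We write $T_{vy}=a_{p(v),y}$.

*Control graph.* Besides the self-loops, it has these edges:

- $y\to h$ if $e_h$ occurs in the template of $y$;
- $h\to v$ if $e_h$ occurs in the template of $v$;
- $\hat v\to v$ for every $v$, and $y\to\hat v$ for every untested pair $(v,y)$.

*Design graph.* It is complete except for the $2n$ edges $p_2\to\mathsf a_l$ and $p_1\to\mathsf b_l$.

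No plant edge is a control edge, so $F$ agrees with $A$ on every plant edge. Define the *residual* $Z=F_{\mathcal{VM}}F_{\mathcal{MY}}$. For any $K\in\mathcal K$,
$$Z_{vy}=\gamma_vT_{vy}+F_{v\mathcal H}F_{\mathcal Hy}+F_{v\hat v}F_{\hat vy}, \tag{3}$$
and the last term vanishes for tested pairs.

The *test plant* $P(\alpha,\beta,t)$ has $B=\epsilon I$, all $\sigma_y=\tau_v=t$, all $d_y=\gamma_v=1$, and
$$\big(d'_{(1,l)}\big)_{l=0}^m=\frac{(1,\alpha)}{|(1,\alpha)|},\qquad\big(d'_{(2,l)}\big)_{l=0}^m=\frac{(1,\beta)}{|(1,\beta)|}.$$
Thus $\alpha$ enters only the model of $p_1$, and $\beta$ only the model of $p_2$.

The next two lemmas pass from solutions to gains and back.

**Lemma 3.3.** *Each solution of $\Phi$ yields a map $\Gamma$ from plants to $\mathcal K$ for which $F$ always has zero diagonal and $Z=0$. Moreover:*

*(a) If the solution is separable, then $\Gamma\in\mathcal C$.*

*(b) If the solution is bounded, then $\bar r(\Gamma)<\infty$.*

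*(c) If the solution is bounded with size $C$, then $\bar J^*_{P(\alpha,\beta,t)}\le\kappa q^2C^4t^2$ for all $\alpha,\beta$ and $t\ge1$, where $\kappa$ depends only on $\epsilon$.*

**Proof.** See Appendix A. ∎

**Lemma 3.4.** *Suppose that for each $(\alpha,\beta)$ we are given blocks $F_{\mathcal{VM}}$ and $F_{\mathcal{MY}}$ whose product is zero. Suppose that they agree with the test plant on plant edges and vanish outside plant and control edges. If each row $\mathsf a_l$ of $F_{\mathcal{MY}}$ depends only on $\alpha$, and each row $\mathsf b_l$ of $F_{\mathcal{VM}}$ only on $\beta$, then $\Phi$ has a separable solution. Each component of this solution is, up to sign, the product of one entry from each block.*

**Proof.** See Appendix B. ∎

**Theorem 3.5.** *Let $\Phi$ have a bounded solution of size $C$. Then $\rho(\mathcal N_\Phi)<\infty$ if and only if $\Phi$ has a bounded separable solution. In that case, some separable solution has all components at most $\kappa q^2C^4\rho(\mathcal N_\Phi)$ in modulus.*

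**Proof.** The "if" part follows from Lemma 3.3(a) and (b).

Conversely, let $\rho=\rho(\mathcal N_\Phi)$ be finite. Choose $\Gamma\in\mathcal C$ with $\bar r(\Gamma)\le2\rho$ and apply it to $P(\alpha,\beta,t)$. Every plant or control edge is a self-loop or advances one layer. Hence
$$(F^2)_{\mathcal{MY}^-}=tF_{\mathcal{MY}},\qquad(F^2)_{\mathcal V^+\mathcal M}=tF_{\mathcal{VM}},\qquad(F^4)_{\mathcal V^+\mathcal Y^-}=t^2Z .$$
By (1) and Lemma 3.3(c), for all $t\ge1$,
$$\|F_{\mathcal{MY}}\|^2+\|F_{\mathcal{VM}}\|^2+t^2\|Z\|^2\le2\kappa q^2C^4\rho . \tag{4}$$

Fix one nonprincipal ultrafilter on the positive integers $t$. For each $(\alpha,\beta)$, take the limits of the two bounded blocks along it. By (4), the limit blocks have product zero. They keep their zero pattern and their entries on plant edges.

For every $t$, row $\mathsf a_l$ is independent of $\beta$ and row $\mathsf b_l$ is independent of $\alpha$. Since a single ultrafilter is used, the same holds in the limit. Lemma 3.4 now gives a separable solution, and (4) together with $|ab|\le(a^2+b^2)/2$ gives the bound. ∎

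**Remark 3.6.** The nodes of $\mathcal M$ other than $p_0,p_1,p_2$ are isolated in $G_{\mathcal P}$, a case that [1] sets aside. This is inessential. Add to $G_{\mathcal P}$ every control edge $y\to h$ from $\mathcal Y$ to $\mathcal M$, which leaves no node isolated. Let designer $h$ subtract $a_{hy}/b_h$ from its gain, and set the new entries to zero in the test plants. The proofs go through once $a_{hy}/b_h$ and $\sigma_ya_{hy}/b_h$ are added to the list (10) in Appendix A. These are handled exactly like the last two quantities in that list.

## 4 Design Graph Influence on Computability

The following observation is used in both cases below. The inequality $\bar J_{(A,B)}(K)\le\theta$ holds if and only if some $X\succeq0$ satisfies
$$X=F^TXF+F^TF+K^TK,\qquad\operatorname{tr}X\le\theta .$$
Indeed, any such $X$ dominates the partial sums of $\sum_{k\ge0}(F^k)^T(F^TF+K^TK)F^k$, and this series solves the equation whenever it converges.

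For $r\ge1$, call $K\in\mathcal K$ *$r$-good* for a plant if
$$\forall K'\in\mathcal K\ \ \forall\theta:\qquad\bar J_{(A,B)}(K')\le\theta\ \Longrightarrow\ \bar J_{(A,B)}(K)\le r\theta .$$
This is a first-order condition on $(A,B,K,r)$. We have $\bar r(\Gamma)\le r$ exactly when $\Gamma$ returns an $r$-good gain for every plant.

### 4.1 First case: nested model information

**Theorem 4.1.** *Suppose that the sets $\mathcal S_i$ are totally ordered by inclusion, as happens when $G_{\mathcal C}$ lacks at most one edge. Then $\rho(\mathcal N)$ is infinite or algebraic, and an algorithm computes it from $\mathcal N$. The existence of a stabilizing method is also decidable.*

**Proof.** Number the nodes so that $\mathcal S_1\subseteq\dots\subseteq\mathcal S_q$. By Assumption 2.1, $\mathcal S_q$ contains every node. Let $M_i$ collect the models indexed by $\mathcal S_i\setminus\mathcal S_{i-1}$, where $\mathcal S_0=\emptyset$, and let $K_i$ denote row $i$ of $K$. A method with $\bar r(\Gamma)\le r$ is a system of choice functions for
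$$\forall M_1\,\exists K_1\ \cdots\ \forall M_q\,\exists K_q:\quad K\text{ is }r\text{-good for }(A,B).$$
By (F1), the set of $r\ge1$ satisfying this formula can be computed as a finite union of points and intervals with algebraic endpoints. Its infimum is $\rho(\mathcal N)$. For stabilization, replace "$r$-good" by "$\exists\theta:\bar J_{(A,B)}(K)\le\theta$". ∎

### 4.2 Second case: two missing edges

We start with an upper bound on the difficulty of the problem, valid for all design graphs.

**Lemma 4.2.** *The set of networks with $\rho(\mathcal N)<\infty$ is in $\Sigma^0_2$.*

**Proof.** See Appendix C. ∎

For the lower bound, let $D$ be an integer polynomial in $m$ variables, of degree at most $\ell$. Define
$$\mu(D)=\sup\{|\nu_1|:\ \nu\in\mathbb Z^m,\ D(\nu)=0\},$$
with $\mu(D)=0$ if there is no integer zero. Take $n=1$ and put
$$E=D(\alpha)^2+(1+|\alpha|^2)^\ell\big((\phi-1)^2+|\beta|^2\big).$$
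Consider the equations
$$(\phi-1)^2=w_e\,|\alpha-\beta-e|^2\qquad\text{for }e\in\{0,e_1,\dots,e_m\}, \tag{5}$$
$$\alpha_1^2=w_*\,(1+\alpha_1^2E). \tag{6}$$
Let $\Phi_D$ be the sum of the squared differences between their two sides. In a separable solution, (5) makes the factor $f$ periodic, and (6) then detects the integer zeros of $D$.

**Lemma 4.3.**

*(a) $\Phi_D$ has a solution with all components in $[0,9]$.*

*(b) Every separable solution satisfies $\sup w_*\ge\mu(D)^2$.*

*(c) If $\mu(D)<\infty$, then $\Phi_D$ has a bounded separable solution.*

**Proof.** See Appendix D. ∎

**Theorem 4.4.** *Let $\mathfrak N$ be the class of networks whose plant graph is acyclic and whose design graph is complete except for two edges.*

*(a) Deciding whether $\rho(\mathcal N)<\infty$ is $\Sigma_2^0$-complete, both on $\mathfrak N$ and on all networks.*

*(b) For every computable $\psi:\mathbb N\to\mathbb N$ and every sufficiently large $q$, some $\mathcal N\in\mathfrak N$ with at most $q$ nodes satisfies*
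$$\psi(q)<\rho(\mathcal N)<\infty .$$

**Proof.** The network $\mathcal N_{\Phi_D}$ is computable from $D$, and it belongs to $\mathfrak N$ because $n=1$. Theorem 3.5 and Lemma 4.3 give
$$\rho(\mathcal N_{\Phi_D})<\infty\iff\mu(D)<\infty . \tag{7}$$

(a) Apply (F2) to the set of pairs $(k,\nu_1)$ such that machine $k$ halts on input $\nu_1$, and put $D_k=D(k,\cdot)$. Then $\mu(D_k)$ is finite exactly when machine $k$ halts on finitely many inputs. Hardness follows from (7) and (F3), and membership from Lemma 4.2.

(b) We may assume that $\psi$ is positive and nondecreasing. Apply (F2) to $\{(k,2^k\psi(k^2)):k\in\mathbb N\}$, so that $\mu(D_k)=2^k\psi(k^2)$. Choose $\ell$ and $\delta$ independently of $k$. Then (2) is one fixed polynomial in $k$ and its other arguments.

Use a circuit that builds the integer $k$ by repeated addition and then performs a fixed sequence of operations. There is a constant $c_0$ such that, for $k\ge2$, the resulting network $\mathcal N_k$ has at most $c_0k$ nodes and the solution of Lemma 4.3(a) has size at most $k^{c_0}$.

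By (7), $\rho(\mathcal N_k)$ is finite. Theorem 3.5 and Lemma 4.3(b) yield
$$4^k\psi(k^2)^2\le\kappa\,c_0^2\,k^{4c_0+2}\,\rho(\mathcal N_k).$$
Hence $\rho(\mathcal N_k)>\psi(k^2)$ for large $k$. Given a large $q$, take $k=\lfloor q/c_0\rfloor$, so that $c_0k\le q\le k^2$. ∎

**Remark 4.5.** Part (a) rules out any algorithmically checkable graph condition that characterizes a finite averaged ratio for general control graphs. Part (b) rules out any computable replacement for the bound $1+1/\epsilon^2$, even one that depends on $q$ and applies only when the ratio is finite. Neither conclusion relies on irregular design methods. The methods obtained from Appendices A and D are Borel maps, while the lower bounds apply to all maps.

## 5 Extension to Stabilization

In an acyclic plant graph, the zero gain is always stabilizing. We now close the five layers into a loop. Let $\mathcal N^\circ_\Phi$ be obtained from $\mathcal N_\Phi$ by adding all plant edges $v^+\to y^-$ and deleting all design edges from $\mathcal Y^-$ to $\mathcal M\cup\mathcal V$.

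**Lemma 5.1.** *If $\Phi$ has a solution, every plant of $\mathcal N^\circ_\Phi$ admits $K\in\mathcal K$ with $F^6=0$. The network has a stabilizing design method if and only if $\Phi$ has a separable solution.*

**Proof.** See Appendix E. ∎

**Theorem 5.2.** *There is an explicit network with the following properties.*

*(a) Every plant admits $K\in\mathcal K$ with $(A+BK)^6=0$.*

*(b) A stabilizing design method exists if and only if the continuum hypothesis holds.*

*Consequently, if ZFC is consistent, it neither proves nor refutes that this network has a stabilizing design method.*

**Proof.** Take $m=2$ and $n=4$, and write $\xi=(\phi_1-1,\phi_2-1)$ and $\eta=(\phi_3-1,\phi_4-1)$. Let $\Phi$ be the sum of the squared differences in the equations
$$|\xi|^2=w_1|\alpha|^2,\qquad|\eta|^2=w_2|\beta|^2,\qquad|\xi-\eta|^2=w_3|\alpha-\beta|^2,$$
$$(\xi_1-\alpha_1)(\xi_1-\alpha_2)=0,\qquad|\alpha-\beta|^2\big((\xi_2-\eta_2)^2+w_4(\xi_1-\eta_1)-1-w_5^2\big)=0 .$$
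The network is $\mathcal N^\circ_\Phi$. The equations can be solved for $w$ exactly when the following conditions hold:

1. $\xi=0$ if $\alpha=0$, and $\eta=0$ if $\beta=0$.
2. $\xi=\eta$ if $\alpha=\beta$.
3. $\xi_1\in\{\alpha_1,\alpha_2\}$.
4. $|\xi_2-\eta_2|\ge1$ if $\alpha\ne\beta$ and $\xi_1=\eta_1$.

For (a), put $\xi_1=\alpha_1$ and $\eta_1=\beta_1$. Let $(\xi_2,\eta_2)$ be $(0,0)$ if $\alpha=\beta$, $(0,1)$ if $\alpha=0\ne\beta$, and $(1,0)$ otherwise. This gives a solution, so Lemma 5.1 applies.

For (b), we show that a separable solution exists if and only if
$$\text{some }\chi:\mathbb R^2\to\mathbb R\text{ with }\chi(\alpha)\in\{\alpha_1,\alpha_2\}\text{ for all }\alpha\text{ has only countable fibres.} \tag{8}$$

Take a separable solution. Condition 1 gives $f_l(0)g_l(\beta)=1$ for $l=1,2$. So $g_1$ and $g_2$ are constant, and $\xi$ depends only on $\alpha$. Likewise, $\eta$ depends only on $\beta$. By condition 2, they are the same function. By condition 4, $\xi_2$ maps each fibre of $\xi_1$ injectively onto a $1$-separated subset of $\mathbb R$, which is countable. Together with condition 3, this shows that $\chi=\xi_1$ satisfies (8).

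Conversely, given $\chi$, put $\xi_1=\chi$. Let $\xi_2$ number each fibre of $\chi$ injectively by nonnegative integers, with $\xi_2(0)=0$, and put $\eta=\xi(\beta)$. Conditions 1–4 hold. Each $\phi_l$ depends on only one of $\alpha$ and $\beta$, so the solution is separable.

It remains to recall Sierpiński's argument [17] that (8) is equivalent to the continuum hypothesis. If the hypothesis holds, well-order $\mathbb R$ with countable initial segments, and let $\chi$ select the later coordinate. Its fibres are countable.

Suppose instead that the hypothesis fails and that $\chi$ satisfies (8). Choose $\mathcal X\subset\mathbb R$ of cardinality $\aleph_1$. Then $\chi^{-1}(\mathcal X)$ has cardinality at most $\aleph_1$, so some real $\theta$ is not the second coordinate of any of its points. For every $a\in\mathcal X$ we have $\chi(a,\theta)\notin\mathcal X$, and therefore $\chi(a,\theta)=\theta$. This fibre is uncountable, a contradiction.

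Lemma 5.1 now gives (b). The last assertion follows from the Gödel–Cohen theorem that the continuum hypothesis is independent of ZFC [23]. ∎

**Remark 5.3.** This network has no Borel stabilizing method. Such a method would give a Borel $\chi$, and by Fubini's theorem the sets $\{\chi=\alpha_1\}$ and $\{\chi=\alpha_2\}$ would be null sets covering the plane. Requiring Borel methods does not, however, make the general problem decidable.

**Corollary 5.4.** *No algorithm decides whether a network, all of whose plants can be stabilized within $\mathcal K$, has a stabilizing design method. The same holds if methods are required to be Borel.*

**Proof.** By (F2), it is undecidable whether an integer polynomial $D$ has an integer zero. We may assume that $D$ does not vanish at $0,e_1,\dots,e_m$, since these points can be checked directly. Form $\Phi$ from (5) and the equation $w_*E=1$.

Put $\phi=1$ when $\alpha-\beta\in\{0,e_1,\dots,e_m\}$ and $\phi=0$ otherwise. Then (5) is solvable and $E>0$, so $\Phi$ has a solution.

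If $D$ has an integer zero $\nu$, Appendix D(b) shows that separability and (5) force $E(\nu,0)=0$, so there is no separable solution. If $D$ has none, the continuous separable $\phi$ of Appendix D(c) has $E>0$ everywhere and gives a Borel separable solution. Apply Lemma 5.1, whose construction turns this solution into a Borel method. ∎

## 6 Conclusion

The measurement hypothesis of [1] cannot be removed while keeping a computable performance bound or a checkable criterion for a finite ratio. Under Assumption 2.1, the original ratio is finite only when that hypothesis holds. For the averaged ratio, two missing design edges suffice for undecidability, and one does not.

Our examples use a growing number of unmeasured interconnections, and their designers share most models. We have not settled the case of a bounded number of unmeasured interconnections, the case of communication-less design graphs, or the computability of the optimal ratio when $G_{\mathcal K}\supseteq G_{\mathcal P}$.

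## Appendix A. Proof of Lemma 3.3

*Construction.* Fix a plant. For each $\iota$, consider the $m+1$ homogeneous linear equations
$$d_y\,s^\iota_l+d'_y\,c^\iota=0,\qquad y=(\iota,l),\quad0\le l\le m . \tag{9}$$
They have $m+2$ unknowns, so they have a unit solution $(c^\iota,s^\iota)$. Take the lexicographically largest one. It is a semialgebraic function of the models of $p_0$ and $p_\iota$.

Put $\alpha=\pi(s^1)$ and $\beta=\pi(s^2)$. The given solution then supplies registers $z$ satisfying the circuit. If it is separable, use its factors $f_l(\alpha)$ and $g_l(\beta)$. Otherwise, use $f_l=\phi_l$ and $g_l=1$.

Let $L_v$ be the row vector given by the template of $v$, with the bracketed values. Let $R_y$ be $d_y$ times the column vector given by the template of $y$. Here $d_y[d'_y/d_y]$ means $d'_y$, also when $d_y=0$. Then $L_vR_y=T_{vy}$ for every tested pair:

- Pairs involving a unit row or a unit column read off a plain coefficient and give $d_y$.
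- Sum columns give $d_y$ by the sum conditions.
- For a product condition, the five tests give $d_y$ times $z_i+(1-z_i)$ (twice), $1+z_i-z_i$ (twice), and $1+z_k+z_iz_j$. Each of these equals $1$.
- The column of $\phi_l$ gives $d_y(\phi_l+1-\phi_l)$ and $d_y(1-\phi_l+f_lg_l)$, both equal to $d_y$.
- An input column gives $d'_y$ with its reader and, by (9), $d_y$ with the master row.

Give $F$ zero diagonal, and on the other control edges set
$$F_{v\mathcal H}=\gamma_vL_v,\qquad F_{\mathcal Hy}=-R_y,\qquad F_{v\hat v}=\gamma_v,\qquad F_{\hat vy}=L_vR_y-T_{vy}.$$
The last expression is zero for tested pairs, as the control graph requires. Thus $\Gamma(A,B)=B^{-1}(F-A)$ lies in $\mathcal K$, and (3) gives $Z=0$.

*Information.* In the separable case, row $\mathsf a_l$ of the gain has the single entry $-d_yf_l(\alpha)/b_{\mathsf a_l}$, which does not use the model of $p_2$. Row $\mathsf b_l$ has the entries $(\gamma_{\mathsf b_l}/b_{\mathsf b_l})(1,g_l(\beta),1)$, which do not use the model of $p_1$. This proves (a).

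*Lower bound for every gain.* Put $\bar d_y=(d_y^2+d_y'^{\,2})^{1/2}$, with $d'_y=0$ for columns that are not input columns. Let $\omega$ be the largest modulus among
$$\sigma_y,\quad\tau_v,\quad\gamma_v,\quad\bar d_y,\quad\tau_v\gamma_v,\quad\sigma_y\bar d_y,\quad\frac{\gamma_vT_{vy}}{b_v},\quad\frac{\sigma_y\gamma_vT_{vy}}{b_v}, \tag{10}$$
over all $v$ and $y$.

Take any $K\in\mathcal K$. The first four quantities are at most $\|F\|$ in modulus. The next two are at most $\|F^2\|$, because the walks of length two from $p(v)$ to $v^+$ and from $y^-$ to each of $p_0,p_1,p_2$ are unique when they exist.

Starting from $e_y$, we have $x_v(2)=\gamma_vT_{vy}+b_vu_v(1)$. By the Cauchy–Schwarz inequality,
$$(\gamma_vT_{vy}/b_v)^2\le(1+\epsilon^{-2})\big(x_v(2)^2+u_v(1)^2\big).$$
Starting from $e_{y^-}$, the identity $x_v(3)=\sigma_y\gamma_vT_{vy}+b_vu_v(2)$ bounds the last quantity in the same way. Hence
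$$\omega^2\le(1+\epsilon^{-2})\,\bar J^*_{(A,B)} . \tag{11}$$

*Upper bound for the constructed gain.* Suppose that $C_1\ge1$ bounds the moduli of the registers and of the factors $f_l,g_l$. The entries of $L_v$ are at most $C_1$ in modulus. Each $R_y$ has at most four nonzero entries, of modulus at most $2C_1\bar d_y$. So the entries of column $y$ of $F$ are bounded by $9C_1^2\bar d_y$, and those of row $v$ by $C_1|\gamma_v|$. The entries of $K$ obey the same bounds divided by $\epsilon$.

The trajectories from the basis vectors are as follows.

- From $e_y$, we have $u(0)=Ke_y$ and $x(1)=Fe_y$. Since $Z=0$, we have $x(2)=0$, so the only components of $u(1)$ are $u_v(1)=-\gamma_vT_{vy}/b_v$.
- From $e_{y^-}$, we have $u(0)=0$ and $x(1)=\sigma_ye_y$, followed by $\sigma_y$ times the previous trajectory.
- From $e_h$ with $h\in\mathcal M$, the only nonzero terms are $u_v(0)=K_{vh}$, $x_v(1)=F_{vh}$ and $x_{v^+}(2)=\tau_vF_{vh}$.
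- From $e_v$, the only nonzero term is $x_{v^+}(1)=\tau_v$. From $e_{v^+}$, the cost is zero.

Thus $\bar J$ is a sum of at most $6q^2$ squares of numbers bounded by $9C_1^2\max(1,\epsilon^{-1})\,\omega$, and
$$\bar J_{(A,B)}(\Gamma(A,B))\le486\max(1,\epsilon^{-2})\,q^2C_1^4\,\omega^2 . \tag{12}$$

For a bounded solution, $C_1$ can be chosen independently of the plant. Indeed, if $f_l(\alpha)g_l(\beta)$ is bounded and not identically zero, then both factors are bounded. If it is identically zero, we take both factors to be zero. Now (11) and (12) prove (b).

For (c), use the factors $f_l=\phi_l$ and $g_l=1$, so that $C_1=C$ is admissible. On a test plant with $t\ge1$, we have $\omega\le\sqrt2\max(1,\epsilon^{-1})\,t$, and (12) gives the claim. ∎

## Appendix B. Proof of Lemma 3.4

Fix $(\alpha,\beta)$, and put $L_v=F_{v\mathcal H}$ and $R_y=-F_{\mathcal Hy}$. These vectors are supported on their templates. By (3), tested pairs satisfy $L_vR_y=1$, except that $L_vR_y=d'_y$ when $v$ is a reader.

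*Normalization.* Unit row $h$ is tested with unit column $h$, so they equal $\lambda_he_h^T$ and $e_h/\lambda_h$ for some $\lambda_h\ne0$. For $0\le h\le N$, divide coordinate $h$ of every $L_v$ by $\lambda_h$, and multiply coordinate $h$ of every $R_y$ by $\lambda_h$. This changes neither the products $L_vR_y$ nor the coordinates $\mathsf a_l$.

The tests with unit rows and unit columns now show that every plain coefficient equals $1$. Let $z$ be the rescaled master row. Each $z_h$ is the original master entry times the original entry of unit column $h$. It is therefore, up to sign, a product of one entry from each block.

*The circuit is satisfied.* The tests of the sum columns are exactly the sum conditions, including $z_0=1$. For a product condition, write its row and its three columns as
$$e_0+e_j+\mu_ie_i+\mu_ke_k;\qquad e_i+\theta_0e_0,\qquad e_0+e_i+e_k,\qquad e_0+e_k+\theta_je_j .$$
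The first column gives $z_i+\theta_0=1=\mu_i+\theta_0$, so $\mu_i=z_i$. The second gives $\mu_k=-z_i$. The third, tested with $\mathsf m$, gives $\theta_j=z_i$. Tested with $\mathsf z$, it then gives $z_k+z_iz_j=0$. Hence $z$ satisfies the circuit, and its argument registers form a zero of $\Psi$.

*The inputs are correct.* Write the reader $\mathsf r_1$ as $\lambda e_{c^1}$, and let $\theta_l$ be the free coefficient of the input column $(1,l)$. The tests give
$$\lambda\theta_l=d'_{(1,l)},\qquad s^1_l+\theta_lc^1=0 .$$
Since $d'_{(1,0)}\ne0$, we have $\lambda\ne0$, and so $s_l^1=-(c^1/\lambda)\,d'_{(1,l)}$. Since $(c^1,s^1)$ is a unit vector, $c^1\ne0$. Therefore $s^1_0\ne0$ and $\pi(s^1)=\alpha$. In the same way, $s^2_0\neq0$ and $\pi(s^2)=\beta$. By (2), the registers $\phi,w$ satisfy $\Phi(\alpha,\beta,\phi,w)=0$.

*The solution is separable.* Write the column $y$ of $\phi_l$ as $e_{\phi_l}+\theta e_0+f_le_{\mathsf a_l}$, and the row $\mathsf b_l$ as $e_0+g_le_{\mathsf a_l}$. The two tests give $\phi_l+\theta=1=\theta+f_lg_l$, so $\phi_l=f_lg_l$. Coordinate $\mathsf a_l$ was not rescaled. Thus $f_l=-F_{\mathsf a_ly}$ depends only on $\alpha$, and $g_l=F_{\mathsf b_l\mathsf a_l}$ depends only on $\beta$. ∎

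## Appendix C. Proof of Lemma 4.2

For positive integers $r$ and $k$, let $S(r,k)$ be the following statement. Any $k$ plants can be assigned $r$-good gains so that, for each $i$, two plants with the same models on $\mathcal S_i$ receive the same $i$th row. By (F1), $S(r,k)$ is decidable from $(\mathcal N,r,k)$.

It suffices to show that some $\Gamma\in\mathcal C$ has $\bar r(\Gamma)\le r$ if and only if $S(r,k)$ holds for all $k$. Necessity is immediate.

For sufficiency, introduce one coordinate for each node $i$ and each value of the models on $\mathcal S_i$. Let it range over the one-point compactification of $\mathbb R^q$. By Tychonoff's theorem, the product space is compact.

Each plant selects $q$ coordinates, which we regard as the rows of a gain. If $\bar J^*<\infty$, the $r$-good gains of the plant form a compact set. Requiring the selected coordinates to form such a gain therefore defines a closed subset of the product. The statements $S(r,k)$ give these subsets the finite intersection property, so they have a common point.

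At this point, replace by zero every coordinate that is not selected by any plant with $\bar J^*<\infty$. The result defines a method in $\mathcal C$. It returns an $r$-good gain for every plant, because all gains are $r$-good when $\bar J^*=\infty$. ∎

## Appendix D. Proof of Lemma 4.3

Equation (6) always determines $w_*$, and $0\le w_*\le\min(\alpha_1^2,1/E)$.

(a) If $|\alpha-\beta|\le2$, put $\phi=1$ and $w_e=0$. Otherwise, put $\phi=0$ and $w_e=|\alpha-\beta-e|^{-2}\le1$. If $\phi=0$ or $|\beta|\ge1$, then $E\ge1$ and $w_*\le1$. In the remaining case, $|\alpha|\le3$ and $w_*\le9$.

(b) Let $\phi=f(\alpha)g(\beta)$. Setting $\alpha=\beta+e$ in (5) gives $f(\beta+e)g(\beta)=1$ for all $\beta$ and all $e\in\{0,e_1,\dots,e_m\}$. Hence $f$ is $\mathbb Z^m$-periodic, and $\phi(\nu,0)=f(0)g(0)=1$ for every $\nu\in\mathbb Z^m$. If also $D(\nu)=0$, then $E(\nu,0)=0$, and (6) gives $w_*(\nu,0)=\nu_1^2$.

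(c) Let $\Delta(\alpha)$ be the distance from $\alpha$ to $\mathbb Z^m$. This function is periodic, $1$-Lipschitz and at most $\sqrt m$. Put
$$\phi(\alpha,\beta)=\frac{1+\Delta(\alpha)}{1+\Delta(\beta)},$$
which is bounded and separable. We have $|\phi-1|\le|\Delta(\alpha)-\Delta(\beta+e)|\le|\alpha-\beta-e|$. So (5) holds with $w_e\in[0,1]$, where we take $w_e=0$ if $\alpha=\beta+e$.

It remains to bound $w_*$. Let $\nu$ be an integer point nearest to $\alpha$. If $D(\nu)=0$, then $w_*\le\alpha_1^2\le(\mu(D)+1)^2$. Otherwise, the mean value theorem gives
$$1\le|D(\nu)|\le|D(\alpha)|+c_1(1+|\alpha|^2)^{\ell/2}\Delta(\alpha),$$
with $c_1$ independent of $\alpha$. Moreover,
$$\Delta(\alpha)=\Delta(\beta)+(1+\Delta(\beta))(\phi-1)\le|\beta|+(1+\sqrt m)\,|\phi-1| .$$
By the Cauchy–Schwarz inequality, $1\le c_2E$ for a constant $c_2$ independent of $(\alpha,\beta)$. Hence $w_*\le c_2$. ∎

## Appendix E. Proof of Lemma 5.1

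Given a solution, use the gain of Lemma 3.3, ignoring the new plant entries. The closed-loop matrix has zero diagonal and is block-cyclic on the five layers. Each block of $F^6$ that is not structurally zero is a product of six consecutive blocks of $F$. Every such product contains the factor $F_{\mathcal{VM}}F_{\mathcal{MY}}=0$, so $F^6=0$. If the solution is separable, this map also respects the new design graph, because it does not use the models of $\mathcal Y^-$.

Conversely, let $\Gamma$ be a stabilizing method, and fix $\alpha,\beta,v$ and $y$. Take the test plant $P(\alpha,\beta,1)$, give the edge $v^+\to y^-$ the gain $\theta$, and set the other new entries to zero. By the choice of design graph, the rows of $F$ in $\mathcal M\cup\mathcal V$ are the same as for $\theta=0$. In particular, $Z$ does not depend on $\theta$.

A closed walk of length at most five either repeats a self-loop or passes once through all five layers. Therefore
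$$\operatorname{tr}F^2=\sum_iF_{ii}^2,\qquad\operatorname{tr}F^5=\sum_iF_{ii}^5+5\theta Z_{vy}.$$
Schur stability bounds both traces by $q$ in modulus. The first identity then bounds the diagonal of $F$ uniformly in $\theta$. Letting $\theta\to\infty$ in the second gives $Z_{vy}=0$.

Thus $Z=0$ on every test plant $P(\alpha,\beta,1)$ whose new entries are zero. Row $\mathsf a_l$ does not depend on $\beta$, and row $\mathsf b_l$ does not depend on $\alpha$. Lemma 3.4 gives a separable solution. ∎
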